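# A Euclidean Comparison Theorem for Axis–Angle Attitude Control: Geometry, Synthesis, and Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract—** Attitude controllers are often tuned on a Euclidean double integrator, whose predictions are trusted only for small errors. We prove that this model gives a global upper bound when performance is measured by magnitudes. On a complete Riemannian manifold of nonnegative sectional curvature, every Euclidean motion is dominated by a motion with the same initial data whose distance to the target, speed, and acceleration are never larger. This property characterizes nonnegative curvature. For the feedback-linearized attitude-error dynamics, we then evaluate the optimal Euclidean feedback at the axis–angle vector and choose the direction of rotation with hysteresis. From every initial state, the resulting cost is at most the Euclidean optimal cost. This holds for a class of convex isotropic costs, with or without a norm bound on the commanded acceleration, and for minimum time under such a bound. Started in the shorter direction, the minimum-time law is within a factor of three, and within a state-independent additive constant, of the true minimum time. No other class $\mathcal K$ scaling of the Euler axis retains the Euclidean time bound. For thrust-axis recovery of an axisymmetric body, the guarantees hold under a norm bound on the physical torque.

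## I. Introduction

Attitude controllers for satellites and drones differ in how they convert a rotation error into a vector. Quaternion laws scale the Euler axis by $\sin\frac\Theta2$ [3], whereas logarithmic laws scale it by the angle $\Theta$ itself [4], [5]. Gonçalves, Bena, and Pérez-Arancibia [1], [2] allow class $\mathcal K$ scalings and prove asymptotic stability. They also report faster tumble recovery in flight, using a scheme that may select the longer rotation. Their work raises three questions: which scaling to use, what can be guaranteed under saturation, and when to take the longer rotation.

Existing theory gives partial answers. Inverse-optimal laws minimize costs that are derived from the design rather than prescribed [5], [6]. Time-optimal maneuvers are computed numerically for given boundary data [7]. The closest result is that of Zhou, Polyakov, and Zheng [8], who obtain global settling-time estimates for homogeneous laws in axis–angle coordinates. Their estimates come from a particular Lyapunov function and are not tied to an optimal value.

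In this paper, we address the three questions through one comparison principle. Theorem 1 shows that nonnegative curvature is exactly the condition under which every Euclidean motion can be matched simultaneously in error, speed, and acceleration. Hence, every specification that is monotone in these three magnitudes is at least as easy to meet on $\mathcal{SO}(3)$ as in $\mathbb R^3$. Theorems 2 and 3 achieve the Euclidean bound by feedback, for convex isotropic costs and for minimum time. The Euclidean value function also supplies the rule for choosing the direction of rotation. Proposition 1 shows that the unmodified angle is the only scaling with the minimum-time guarantee.

Our tools are the theorems of Toponogov and Kirszbraun. The infinitesimal form of the first has been used in Lyapunov analyses of damped second-order flows [9]. Wang [10] extends it to pairs of given unit-speed curves that satisfy convexity hypotheses. Here, the Euclidean motion is arbitrary and the curved one is constructed. To our knowledge, this comparison and its consequences for feedback are new.

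Section II recalls the model and the two classical theorems. Section III proves the comparison theorem and analyzes the controllers. Section IV applies the results to tumble recovery, and Section V concludes. Three technical arguments are deferred to the Appendix.

***Notation—***

1. The symbols $|x|$ and $x\cdot v$ denote Euclidean or Riemannian norms and inner products. The matrix of $v\mapsto x\times v$ is $\hat x$.
2. A *motion* is a curve on $[0,\infty)$ with locally absolutely continuous velocity. On a manifold, its acceleration is the covariant derivative $\nabla_t\dot c$. Statements about accelerations hold almost everywhere.
3. The projection onto the closed ball of radius $\alpha\in(0,\infty]$ is $\operatorname{sat}_\alpha$. Angles are in radians.

## II. Background

A rigid body with attitude quaternion $q$, angular velocity $\omega$, and inertia $J$ obeys

$$\dot q=\tfrac12\,q\otimes[0;\omega],\qquad J\dot\omega=\tau-\omega\times J\omega. \tag{1}$$

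Let $q_d$ be a smooth reference whose angular velocity, in body coordinates, is $\omega_d$. As in [1], put $q_e=q^{-1}\otimes q_d=[\cos\frac\Theta2;\,u\sin\frac\Theta2]$ and $v=\omega_d-\omega$. The torque $\tau=J(\dot\omega_d-a)+\omega\times J\omega$ gives the error dynamics

$$\dot q_e=\tfrac12\,[0;v]\otimes q_e,\qquad \dot v=a, \tag{2}$$

where $a$ is the commanded acceleration. For $\Theta\in[0,2\pi)$, the *axis–angle vector* $x=\Theta u$ is a smooth function of $q_e$, and it satisfies [11]

$$\dot x=f(x,v):=v+\tfrac12\,v\times x-\sigma(\Theta)\,v_\perp,\qquad \sigma(\Theta)=1-\tfrac\Theta2\cot\tfrac\Theta2. \tag{3}$$

Here, $v_\perp$ is the component of $v$ orthogonal to $u$, $\sigma(0)=0$, and $\sigma>0$ on $(0,2\pi)$. In particular,

$$x\cdot f=x\cdot v,\qquad v\cdot f=|v|^2-\sigma|v_\perp|^2. \tag{4}$$

For $x\ne0$, the vector $x^c=-(2\pi-\Theta)u$ corresponds to $-q_e$ and describes the same attitude. We call $x$ and $x^c$ the two *lifts*. A lift is *short* if its norm is at most $\pi$.

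Now let $M$ be a complete connected Riemannian manifold of dimension $n\ge2$, with distance $d$ and a target point $p$. An *error vector* at $m\in M$ is a vector $x\in T_mM$ with $\exp_m(-x)=p$ and $|x|=d(m,p)$. One exists at every point.

The main example is $\mathcal{SO}(3)$ with its bi-invariant metric, which has curvature $1/4$. Its motions are the solutions of (2), with speed $|v|$ and acceleration magnitude $|a|$. The error vectors are the short lifts.

We use two classical results.

**Toponogov's hinge theorem** [12, Thm. 2.2]. *If $M$ has nonnegative sectional curvature and $x$ is an error vector at $m$, then*

$$d(\exp_m v,\,p)\le|x+v|\quad\text{for every }v\in T_mM. \tag{5}$$

**Kirszbraun's theorem** [13]. *A $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $1$-Lipschitz extension to the whole space.*

## III. Transfer of Euclidean Designs

### A. Comparison of Motions

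The obvious way to transfer a Euclidean motion $y$ is to take $\exp_p(y(t))$. This fails because the resulting curve generally accelerates even when $\ddot y=0$. We instead preserve an order between states.

For two position–velocity pairs, possibly in different Euclidean spaces, write

$$(x,v)\preceq(y,w)\quad\text{if}\quad|x+tv|\le|y+tw|\ \text{ for all }t\ge0.$$

This relation is transitive. It implies $|x|\le|y|$, $|v|\le|w|$, and $(x+hv,v)\preceq(y+hw,w)$ for $h\ge0$. A sufficient condition for it is

$$|x|\le|y|,\qquad|v|\le|w|,\qquad x\cdot v\le y\cdot w. \tag{6}$$

The next two lemmas show that the order can be maintained through velocity impulses and through coasting.

**Lemma 1.** *If $(x,v)\preceq(y,w)$, then for every vector $k$ there is a vector $k'$ with $|k'|\le|k|$ and $(x,v+k')\preceq(y,w+k)$.*

*Proof.* Taking $\lambda=1/t$ gives $|\lambda x+v|\le|\lambda y+w|$ for all $\lambda\ge0$. Together with $|x|\le|y|$, this shows that the assignment

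$$0\mapsto0,\qquad \lambda y+w\mapsto\lambda x+v\quad(\lambda\ge0)$$

does not increase distances. It is therefore a well-defined $1$-Lipschitz map. Extend it by Kirszbraun's theorem, and let $-k'$ be its value at $-k$. Then $|k'|\le|k|$, and $|\lambda x+v+k'|\le|\lambda y+w+k|$ for all $\lambda\ge0$. Multiplying by $t=1/\lambda$ proves the claim. $\square$

**Lemma 2.** *Let $M$ have nonnegative sectional curvature, and let $h>0$. Suppose that a geodesic has velocities $v_0,v_h$ at times $0,h$, and let $x_0,x_h$ be any error vectors at the corresponding points. Then $(x_h,v_h)\preceq(x_0+hv_0,v_0)$.*

*Proof.* Applying (5) at both ends gives

$$|x_h|^2\le|x_0+hv_0|^2,\qquad|x_0|^2\le|x_h-hv_h|^2.$$

Adding these inequalities and using $|v_h|=|v_0|$ yields $x_h\cdot v_h\le(x_0+hv_0)\cdot v_0$. Now apply (6). $\square$

**Theorem 1.** *The following statements are equivalent.*

*(i) $M$ has nonnegative sectional curvature.*

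*(ii) Let $p,m\in M$, let $v\in T_mM$, and let $x$ be an error vector at $m$. For every Euclidean motion $y$ with $(x,v)\preceq(y(0),\dot y(0))$, there is a motion $c$ on $M$ with $c(0)=m$ and $\dot c(0)=v$ such that, for $t\ge0$,*

$$d(c(t),p)\le|y(t)|,\qquad|\dot c(t)|\le|\dot y(t)|,\qquad|\nabla_t\dot c(t)|\le|\ddot y(t)|. \tag{7}$$

*(iii) For all such $p,m,v,x$, the infimum of $\int_0^\infty\big(d(c,p)^2+|\dot c|^2+|\nabla_t\dot c|^2\big)dt$ over motions starting at $(m,v)$ is at most its Euclidean value, $\sqrt3|x|^2+2x\cdot v+\sqrt3|v|^2$.*

*Proof.* Assume (i). Fix $h>0$ and put $t_i=ih$. Let $y^h$ be the polygonal curve that starts at $y(0)$ and has velocity $\dot y(t_i)$ on $[t_i,t_{i+1})$. We construct a broken geodesic $c^h$, with outgoing velocity $v_i$ and an error vector $x_i$ at time $t_i$, such that

$$(x_i,v_i)\preceq\big(y^h(t_i),\dot y(t_i)\big). \tag{8}$$

For $i=0$, this is the hypothesis. Given (8), follow the geodesic for time $h$. Let $v^-$ be the arrival velocity, and choose any error vector $x_{i+1}$ at the endpoint. Lemma 2 and (8) give

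$$(x_{i+1},v^-)\preceq\big(y^h(t_{i+1}),\dot y(t_i)\big).$$

Lemma 1, with $k=\dot y(t_{i+1})-\dot y(t_i)$, then supplies a velocity $v_{i+1}$ that satisfies (8) and

$$|v_{i+1}-v^-|\le\int_{t_i}^{t_{i+1}}|\ddot y|\,dt.$$

By (5) and (8), at all times,

$$d(c^h(t),p)\le|y^h(t)|,\qquad|\dot c^h(t)|\le|\dot y^h(t)|. \tag{9}$$

To pass to the limit, parallel-transport a fixed orthonormal frame at $m$ along $c^h$. Let $\nu^h(t)\in\mathbb R^n$ be the components of $\dot c^h(t)$ in this frame. The function $\nu^h$ is piecewise constant, and for $s\le t$,

$$|\nu^h(t)-\nu^h(s)|\le\int_{\max\{s-h,0\}}^t|\ddot y|.$$

Apply the Arzelà–Ascoli theorem to the piecewise-linear interpolants. Along a sequence $h\to0$, the functions $\nu^h$ converge locally uniformly to a function $\nu$ with $|\nu(t)-\nu(s)|\le\int_s^t|\ddot y|$. Thus, $\nu$ is locally absolutely continuous and $|\dot\nu|\le|\ddot y|$.

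The moving frame along $c^h$ solves $\dot F=\sum_j\nu^h_jH_j(F)$, where the $H_j$ are the smooth standard horizontal fields on the orthonormal frame bundle. Completeness and the speed bound keep these solutions in a compact set on each bounded time interval. By Grönwall's inequality, they converge to the solution driven by $\nu$. Its base curve $c$ has velocity components $\nu$ in a parallel frame, so $|\nabla_t\dot c|=|\dot\nu|\le|\ddot y|$. The other two inequalities in (7) are the limits of (9). This proves (ii).

Statement (iii) follows from (ii) by taking $y$ to be the optimal Euclidean motion, which solves $\ddot y=-y-\sqrt3\dot y$. Appendix A proves that (iii) implies (i). $\square$

Call a cost *monotone* if it is a $[0,\infty]$-valued functional of the error, speed, and acceleration magnitudes that does not decrease when these signals increase pointwise. Infinite values encode constraints. Examples include stabilization time, overshoot, fuel, isotropic quadratic costs, norm limits on rate and acceleration, and sums of these.

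**Corollary 1.** *Let $W(x,v)$ be the Euclidean optimal value of a monotone cost. On a manifold of nonnegative sectional curvature, the optimal value from a state with error vector $x$ and velocity $v$ is at most $W(x,v)$. Moreover,*

$$(x,v)\preceq(y,w)\quad\Longrightarrow\quad W(x,v)\le W(y,w). \tag{10}$$

*Proof.* Apply Theorem 1(ii) on $M$, and then on Euclidean space itself. $\square$

### B. Controller Synthesis and Implementation

Property (10) is what turns the comparison into a feedback law. We consider two problems for $\ddot y=a$ in $\mathbb R^3$, subject to $|a|\le\alpha$. Write $z=(x,v)$ for the state and $(\xi,\eta)$ for a gradient or subgradient of $W$ at $z$.

**Problem C (convex cost).** Let $\alpha\in(0,\infty]$. Let $g:[0,\infty)^2\to[0,\infty)$ be continuous, convex, and nondecreasing in each argument, and let it vanish exactly at the origin. Minimize the integral over $[0,\infty)$ of

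$$\ell(z,a)=g(|x|,|v|)+|a|^2.$$

Appendix B shows that $W$ is finite, convex, positive definite, and radially unbounded. It also shows that the optimal feedback $\kappa(z)=-\operatorname{sat}_\alpha(\eta/2)$ is independent of the chosen subgradient, is continuous, and satisfies

$$\xi\cdot v+\eta\cdot\kappa=-\ell(z,\kappa). \tag{11}$$

**Problem T (minimum time).** Let $\alpha<\infty$, and let $W$ be the least time needed to reach $z=0$. Rescaling time by $\sqrt\alpha$ reduces the problem to $\alpha=1$, which we assume in its formulas and proofs. Let

$$\mathcal B=\{z:\ x=-|v|v/2\}$$

be the set from which pure braking reaches the origin. Appendix C shows that $W$ is continuous, that $W=|v|$ on $\mathcal B$, and that

$$|v|\le W\le|v|+2\sqrt{|x|+|v|^2/2}. \tag{12}$$

Off $\mathcal B$, the function $W$ is continuously differentiable, $\eta\neq0$, and

$$\xi\cdot v-|\eta|=-1,\qquad \xi\cdot x+\eta\cdot v=\int_0^{W}|\eta-t\xi|\,dt. \tag{13}$$

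The optimal feedback is $\kappa=-\eta/|\eta|$ off $\mathcal B$, $\kappa=-v/|v|$ on $\mathcal B\setminus\{0\}$, and $\kappa(0)=0$.

In both problems, the proposed attitude control law is

$$\tau=J\big[\dot\omega_d-\kappa(\Theta u,\,v)\big]+\omega\times J\omega. \tag{14}$$

No continuous feedback on $\mathcal{SO}(3)\times\mathbb R^3$ is globally stabilizing [14], so we also switch between lifts, using hysteresis as in [3]. Fix $\rho\in(\pi,2\pi)$ and $\delta>0$. The switch $x\mapsto x^c$ is

- **(S1)** mandatory when $\Theta\ge\rho$ and $x\cdot v\ge0$;
- **(S2)** permitted when $x\neq0$ and $W(x^c,v)\le W(x,v)-\delta$.

A *closed-loop solution* consists of such switches and of absolutely continuous solutions of $\dot x=f(x,v)$, $\dot v=\kappa(x,v)$. The only memory of the controller is the current lift.

### C. Stability and Performance Analysis

We first show that neither the curved kinematics nor the switches can increase a value function. The statement about switches was observed in [8] for quadratic forms with a positive cross term.

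**Lemma 3.** *Let $W$ satisfy (10), and let $|x|<2\pi$. Suppose that $(\xi,\eta)$ is the gradient of $W$ at $z$, or that $W$ is convex and $(\xi,\eta)$ is a subgradient there. Then*

$$\xi\cdot f(x,v)\le\xi\cdot v. \tag{15}$$

*Moreover, no switch increases $W$.*

*Proof.* Put $e=f(x,v)-v$. If $x$ and $v$ are linearly dependent, then $e=0$. Otherwise, (4) gives $x\cdot e=0$ and $v\cdot e<0$. The curve $x_\varepsilon=|x|(x+\varepsilon e)/|x+\varepsilon e|$ has constant norm and has derivative $e$ at $\varepsilon=0$. Hence, $x_\varepsilon\cdot v<x\cdot v$ for small $\varepsilon>0$. By (6) and (10), $W(x_\varepsilon,v)\le W(x,v)$, which implies $\xi\cdot e\le0$.

Under (S1), we have $|x^c|\le|x|$ and $x^c\cdot v\le0\le x\cdot v$, so (6) and (10) apply again. Under (S2), the claim holds by definition. $\square$

The switching is well posed once $W$ is known to be nonincreasing between switches. Indeed, $v$ is then bounded, and at most $W(z(0))/\delta$ switches are of type (S2). After a switch of type (S1), $\Theta\le2\pi-\rho$. Since $|\dot\Theta|\le|v|$, two consecutive switches of that type are separated by at least $2(\rho-\pi)/\sup|v|$. Between switches, $\Theta$ decreases whenever $\Theta\ge\rho$. Thus, switches do not accumulate, and $\sup\Theta<2\pi$ along each solution. Local solutions therefore extend to all $t\ge0$.

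**Theorem 2.** *Consider Problem C and the law (14). From every initial state with $\Theta<2\pi$, closed-loop solutions exist for all $t\ge0$. Each satisfies $|a|\le\alpha$ and*

$$W(z(t))+\int_0^t\ell(z,a)\,dt'\le W(z(0))\qquad(t\ge0). \tag{16}$$

*The equilibrium $z=0$ is Lyapunov stable and attracts every solution.*

*Proof.* Local solutions exist because $f$ and $\kappa$ are continuous. Between switches, $W(z(t))$ is locally Lipschitz. Consider a time $t_0$ at which it is differentiable, and let $\zeta=(\xi,\eta)$ be a subgradient at $z(t_0)$. The function $W(z(t))-\zeta\cdot z(t)$ has a minimum at $t_0$. Therefore, by (15) and (11),

$$\dot W=\xi\cdot f+\eta\cdot\kappa\le\xi\cdot v+\eta\cdot\kappa=-\ell .$$

Switches do not increase $W$, so (16) holds and solutions are global. Stability follows because $W$ is continuous, positive definite, and radially unbounded.

The state and the input are bounded. Hence, $v$ and the short angle $\vartheta=\min\{\Theta,2\pi-\Theta\}$ are Lipschitz in time. By (16), $g(\vartheta,|v|)$ is integrable, so Barbalat's lemma gives $\vartheta\to0$ and $v\to0$. Since $\sup\Theta<2\pi$, we also have $\Theta\to0$. $\square$

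Next, we analyze the minimum-time law. Let $t^*$ be the infimum of the times in which an input with $|a|\le\alpha$ can bring (2) to rest at the desired attitude. Any path and any number of revolutions are allowed.

**Theorem 3.** *Consider Problem T and the law (14). From every initial state $z_0=(x_0,v_0)$ with $|x_0|<2\pi$, closed-loop solutions exist for all $t\ge0$. Each reaches $z=0$ at a time $t_f$ and remains there, with*

$$t_f\le\min\Big\{W(z_0),\ \frac{|v_0|}{\alpha}+\frac{17}{\sqrt\alpha}\Big\}. \tag{17}$$

*If the initial lift is the short one, or the one with the smaller value of $W$, then*

$$t_f\le t^*+\min\Big\{\frac{2|v_0|}{\alpha},\ \frac{17}{\sqrt\alpha}\Big\}\le3t^*. \tag{18}$$

*In particular, with this initialization, the law is exactly time optimal from rest.*

*Proof.* Take $\alpha=1$, and write $s=|v|$ and $s_0=|v_0|$.

*Step 1: Existence.* On the closed set $\mathcal B$, replace $\kappa$ by the whole closed unit ball. The resulting differential inclusion is upper semicontinuous with compact convex values, so it has local solutions [15, Ch. 2].

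Let $E$ be the set of times at which such a solution lies in $\mathcal B$. The function $x+sv/2$ vanishes on $E$, so its derivative vanishes almost everywhere on $E$. Since $f=v$ on $\mathcal B$, at almost every such time with $s>0$,

$$v+\frac s2\,a+\frac{v\cdot a}{2s}\,v=0 .$$

Taking the inner product with $v$ gives $v\cdot a=-s$. As $|a|\le1$, this forces $a=-v/s$. Likewise, $a=0$ almost everywhere on the set where $z=0$. Hence, the solutions of the inclusion are exactly the solutions with $a=\kappa(z)$.

*Step 2: The Euclidean bound.* Consider an interval without switches on which $z\ne0$, and put $\Phi(t)=W(z(t))+t$. Off $E$, (15) and (13) give $\dot\Phi\le0$. Thus, the continuous function $\Phi$ is nonincreasing on the closure of each component of the complement of $E$.

On $E$, we have $\Phi=s+t$, and $\dot s+1=0$ almost everywhere. For $t_1<t_2$ in $E$, it follows that

$$\Phi(t_2)-\Phi(t_1)=\int_{t_1}^{t_2}(\dot s+1)\,dt$$

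is the sum of the increments of $\Phi$ over the intervening components, and so is nonpositive. Therefore, $\Phi$ is nonincreasing on the whole interval.

Switches do not increase $W$, so solutions are global and $t_f\le W(z_0)$. A solution cannot leave the origin, because $W$ would have to increase.

*Step 3: Fast tumbling.* Put $r=2\pi$, and consider a state with $s^2\ge12r$. Since $|x|<r$, this state is not in $\mathcal B$. If $\varphi$ is the angle between $v$ and $\eta$, then $\dot s=-\cos\varphi$.

Let $Q$ be a rotation through $\varphi$ that takes $v/s$ to $\eta/|\eta|$. The sublevel sets of $W$ are convex (Appendix C) and rotation invariant, so

$$\xi\cdot Qx+\eta\cdot Qv\le\xi\cdot x+\eta\cdot v.$$

Using $|x-Qx|\le2r\sin\frac\varphi2$, we obtain

$$s|\eta|\sin\tfrac\varphi2\le r|\xi|.$$

The integral in (13) is at least $|\xi|W^2/4\ge|\xi|s^2/4$. Hence, $|\xi|(s^2/4-r)\le s|\eta|$. Combining the two estimates gives

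$$\sin\tfrac\varphi2\le\frac{4r}{s^2-4r}\le\frac{6r}{s^2},\qquad \dot s\le-1+\frac{72r^2}{s^4}\le-\frac12 .$$

Let $s_1=\sqrt{12r}$. If $s_0>s_1$, the speed therefore reaches $s_1$ within the time

$$\int_{s_1}^{s_0}\Big(1+\frac{144r^2}{s^4}\Big)ds\le s_0-s_1+\frac{2\sqrt r}{\sqrt3}.$$

By Step 2 and (12), the remaining time is at most $s_1+2\sqrt{7r}$. The total is at most

$$s_0+\big(2\sqrt7+2/\sqrt3\big)\sqrt{2\pi}<s_0+17.$$

If $s_0\le s_1$, Step 2 and (12) give this bound directly. This proves (17).

*Step 4: Comparison with $t^*$.* Consider any admissible motion that comes to rest at the target at time $T$. Then $T\ge s_0$, and its speed is at most $\min\{s_0+t,\,T-t\}$. Its length is at least the initial short angle $\vartheta_0$, so

$$\vartheta_0\le\frac{(T+s_0)^2}{4}-\frac{s_0^2}{2}. \tag{19}$$

By (12), the value of $W$ at the short lift is at most $T+2s_0$. Taking the infimum over $T$, and using (17) and $t^*\ge s_0$, proves (18). $\square$

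Last, we show that the guarantee singles out the axis–angle vector among the scaled Euler axes of [1], [2].

**Proposition 1.** *Let $\gamma$ be of class $\mathcal K$ on $[0,\pi]$, and let $\kappa$ and $W$ come from Problem T. Consider a law that equals $a=\kappa(\gamma(\Theta)u,v)$ for $\Theta<\pi$. Suppose that, from every state with $\Theta<\pi$, some solution comes to rest at the desired attitude by time $W(\Theta u,v)$. Then $\gamma(\Theta)=\Theta$ on $[0,\pi]$.*

*Proof.* Start at $x=\Theta u$ and $v=-su$, where $0<s^2/2\le\Theta<\pi$. Here, $W=2\sqrt{\Theta+s^2/2}-s$, which is the value of $T$ that gives equality in (19). A motion arriving by this time must therefore be the bang-bang maneuver along the unique shortest geodesic. It begins with $a=-u$ if $s^2/2<\Theta$, and it uses $a=u$ throughout if $s^2/2=\Theta$.

On such states, the scaled law commands $-u$ if $s^2/2<\gamma(\Theta)$, and $u$ otherwise. If $\gamma(\Theta)<\Theta$, choose $s^2/2$ strictly between these two numbers. If $\gamma(\Theta)>\Theta$, choose $s^2/2=\Theta$. In both cases, by continuity, the command has the wrong sign on an initial time interval. $\square$

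## IV. Application to Tumble Recovery

### A. Choosing the Direction of Rotation

The first law of [1] is $a=-k_1x-k_2v$, with $k_1=k_\Theta/2$ and $k_2=k_\omega$. Suppose that $k_\omega^2>k_\Theta$, as is true of the gains used there. Completing the square shows that this law is the feedback $\kappa$ of Problem C with $\alpha=\infty$ and

$$g=k_1^2|x|^2+(k_2^2-2k_1)|v|^2,\qquad W=k_1k_2|x|^2+2k_1\,x\cdot v+k_2|v|^2 .$$

Between switches, (4) gives the identity

$$\dot W=-\ell-2k_1\sigma(\Theta)|v_\perp|^2,$$

whose last term is the saving due to curvature. Furthermore,

$$W(x^c,v)-W(x,v)=4\pi k_1k_2\Big(\pi-\Theta-\frac{u\cdot v}{k_2}\Big).$$

Thus, the opposite lift has the better guaranteed cost exactly when

$$\Theta+\dot\Theta/k_\omega>\pi .$$

In [2], the direction is chosen by comparing costs predicted over a finite horizon. The present test is in closed form, and (16) holds when it is applied with the margin in (S2).

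### B. Bounds on the Physical Torque

The bound in Theorems 2 and 3 concerns the commanded acceleration. We give two settings in which the comparison applies directly to the torque.

*Axisymmetric bodies.* Let $J=\operatorname{diag}\{J_1,J_1,J_3\}$, with any ratio $J_3/J_1$, and let $|\tau|\le\bar\tau$. The quadrotor of [1] has nearly this symmetry. Let $R$ be the attitude matrix, $b=Re_3$ the thrust axis, and $L$ the angular momentum in inertial coordinates. The recovery task is to reach $b=e_3$ and $L=0$.

We use the classical correspondence between symmetric and spherical tops. Introduce a controller state $\psi$ and a virtual attitude $\tilde R$ by

$$\dot\psi=(J_3^{-1}-J_1^{-1})\,b\cdot L,\qquad\tilde R=R\exp(-\psi\hat e_3).$$

The angular velocity in inertial coordinates is $L/J_1+\dot\psi\,b$. Consequently,

$$\dot{\tilde R}=\hat v\tilde R,\qquad\dot v=a,\qquad\text{where } v=L/J_1,\quad a=R\tau/J_1.$$

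This is (2) in matrix form, with $\alpha=\bar\tau/J_1$, and no gyroscopic term has been canceled.

Choose $\psi(0)$ so that $\tilde R(0)$ is a smallest rotation taking $e_3$ to $b(0)$, and start with the short lift. Since $\tilde Re_3=b$, the tilt angle never exceeds the angle $\Theta$ of $\tilde R$, and the two agree initially. The guarantees (16) and (17) therefore hold for the torque $\tau=J_1R^T\kappa(x,v)$, which satisfies $|\tau|\le\bar\tau$.

Every admissible motion has $|\dot L|\le\bar\tau$ and $|\dot b|\le|L|/J_1$. Hence, Step 4 of the proof of Theorem 3 also applies to the true minimum time $t^*$ of this recovery task. From every initial attitude and angular velocity,

$$t_f\le t^*+\min\Big\{\frac{2|L(0)|}{\bar\tau},\ 17\sqrt{J_1/\bar\tau}\Big\}\le3t^*.$$

*General bodies in the kinetic-energy metric.* In this metric, the squared speed of (1) is $\omega^TJ\omega$ and the squared acceleration is $\tau^TJ^{-1}\tau$. By Milnor's formulas [16], the curvature operator is diagonal in the principal frame, with eigenvalues

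$$\frac{2J_k(J_i+J_j)+(J_i-J_j)^2-3J_k^2}{4J_1J_2J_3},\qquad\{i,j,k\}=\{1,2,3\}.$$

By Theorem 1, the full-attitude comparison (7) holds in this metric if and only if these three numbers are nonnegative. For an axisymmetric body, the condition is $J_3\le\frac43J_1$.

## V. Conclusions and Future Research

We proved that nonnegative curvature is necessary and sufficient for every Euclidean motion to be dominated in error, speed, and acceleration. For the attitude-error dynamics (2), the optimal Euclidean feedbacks of Problems C and T meet their Euclidean bounds globally when evaluated at the axis–angle vector. The same value functions provide Lyapunov functions and switching rules.

The results are analytical and have not been tested in flight. For a general monotone cost, Corollary 1 provides a motion but not a feedback law. We have not analyzed measurement noise, and the constants in Theorem 3 are not claimed to be sharp. The main remaining problems are to treat anisotropic torque sets, such as that of a quadrotor with weak yaw authority, and to find a comparison model for bodies whose kinetic-energy metric has some negative curvature.

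## Appendix

### A. Necessity of Nonnegative Curvature in Theorem 1

Assume (iii), and suppose that orthonormal vectors $e_1,e_2\in T_pM$ span a plane of curvature $-K<0$. Use normal coordinates at $p$, in which the error vector at the point $x$ is $x$ itself. Start at $(x,v)=(\varepsilon e_1,\varepsilon e_2)$, and put

$$\Psi=\sqrt3|x|^2+2x\cdot v+\sqrt3|v|^2,$$

using the Riemannian inner product. By (iii), some motion has cost $C\le\Psi(0)+\varepsilon^5=O(\varepsilon^2)$.

A function $F$ on $[0,\infty)$ with $F,\dot F\in L^2$ tends to zero and satisfies $\sup F^2\le2\|F\|_2\|\dot F\|_2$. Hence, the distance to $p$ and the speed are uniformly $O(\varepsilon)$ and tend to zero. For small $\varepsilon$, the motion stays in the chart.

Let $a$ be its covariant acceleration. Differentiating $\Psi$ and completing the square gives

$$C-\Psi(0)=\int_0^\infty|a+x+\sqrt3v|^2\,dt+2\int_0^\infty\Delta\,dt. \tag{20}$$

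Here, by the standard expansion of the Hessian of the squared distance,

$$\Delta=\operatorname{Hess}\big(\tfrac12d(\cdot,p)^2\big)(v,v)-|v|^2=-\tfrac13\operatorname{Rm}_p(x,v,v,x)+O(|x|^3|v|^2),$$

with the convention $\operatorname{Rm}_p(e_1,e_2,e_2,e_1)=-K$.

Since $\int|\Delta|=O(\varepsilon^4)$, (20) shows that $\|a+x+\sqrt3v\|_2=O(\varepsilon^2)$. In coordinates, $a=\ddot x+O(|x||\dot x|^2)$, so

$$\|\ddot x+\sqrt3\dot x+x\|_2=O(\varepsilon^2).$$

Let $y$ solve $\ddot y+\sqrt3\dot y+y=0$ with $y(0)=e_1$ and $\dot y(0)=e_2$. This linear equation is exponentially stable. Therefore, $x-\varepsilon y$ and its derivative are $O(\varepsilon^2)$ in both $L^2$ and $L^\infty$. The curve $y$ stays in the chosen plane, and $|y\wedge\dot y|=e^{-\sqrt3t}$. Thus, (20) yields

$$C-\Psi(0)\ge\frac{2K\varepsilon^4}{3}\int_0^\infty e^{-2\sqrt3t}\,dt+O(\varepsilon^5).$$

For small $\varepsilon$, this contradicts $C\le\Psi(0)+\varepsilon^5$.

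### B. The Value Function of Problem C

The function $W$ is finite because the origin can be reached in finite time. It is convex, and hence continuous, because the dynamics are linear and the cost and constraint are convex. An optimal input exists by weak compactness in $L^2$ and lower semicontinuity. Consequently, $W$ vanishes only at the origin. By convexity, it is radially unbounded.

Fix $z$ and a subgradient $\zeta=(\xi,\eta)$ at $z$, and set

$$G(\zeta,a)=\xi\cdot v+\eta\cdot a+\ell(z,a).$$

Along an optimal motion from $z$,

$$0=\int_0^h\ell\,dt+W(z(h))-W(z)\ge\int_0^h\ell\,dt+\zeta\cdot(z(h)-z).$$

Bound the input-dependent terms below by their minimum, divide by $h$, and let $h\to0$. This gives $\min_{|a|\le\alpha}G(\zeta,a)\le0$.

Conversely, run a constant admissible input $a$ backward from $z$. Then

$$\zeta\cdot(z(-h)-z)\le W(z(-h))-W(z)\le\int_{-h}^0\ell\,dt,$$

so $G(\zeta,a)\ge0$. The minimum is therefore zero. It is attained only at $a=-\operatorname{sat}_\alpha(\eta/2)$, which proves (11).

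Given two subgradients, let $a_0$ be the minimizer for their midpoint. The affine function $G(\cdot,a_0)$ is nonnegative at both subgradients and zero at the midpoint, so it vanishes at both. Hence, they have the same minimizer, and $\kappa$ is well defined. It is continuous because the subdifferential is locally bounded and has a closed graph.

### C. The Value Function of Problem T

The lower bound in (12) follows from $|a|\le1$, and it is attained on $\mathcal B$. The upper bound is the duration of pure braking followed by a rest-to-rest maneuver.

An input brings $z$ to the origin at time $T$ exactly when $x=\int_0^Tta\,dt$ and $v=-\int_0^Ta\,dt$. The set $\{W\le T\}$ is therefore compact and convex. Its support function at $\zeta=(\xi,\eta)\neq0$ is

$$h_T(\zeta)=\int_0^T|\eta-t\xi|\,dt,$$

and this value is attained only by the input

$$a(t)=-\frac{\eta-t\xi}{|\eta-t\xi|}. \tag{21}$$

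For $|\zeta|=1$, the function $T\mapsto h_T(\zeta)$ increases strictly from $0$ to $\infty$. Let $\theta(z,\zeta)$ be the solution $T$ of $h_T(\zeta)=\max\{\zeta\cdot z,0\}$. Then $\theta$ is continuous, and so is

$$W(z)=\max_{|\zeta|=1}\theta(z,\zeta).$$

Now let $z\notin\mathcal B$, let $T=W(z)$, and let $\zeta$ be a maximizer. Then $\zeta\cdot z=h_T(\zeta)$, so every optimal input equals (21). This input is not constant, since a constant unit input would put $z$ in $\mathcal B$. In particular, $\eta\neq0$ and $\eta\ne T\xi$.

The maximizer is unique. If $\xi$ and $\eta$ are linearly dependent, the input reverses at an interior time $t_0$, with $\eta=t_0\xi$. Its initial direction and $t_0$ then determine $\zeta$. If they are independent, any other maximizer satisfies

$$(\eta'-t\xi')\times(\eta-t\xi)=0\qquad(0\le t\le T).$$

Comparing the coefficients of this polynomial shows that $\zeta'$ is a multiple of $\zeta$. By (21), the multiple is positive, so $\zeta'=\zeta$.

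Since $\partial_Th_T(\zeta)=|\eta-T\xi|>0$, the implicit function theorem shows that $\theta$ has the continuous $z$-gradient $\zeta/|\eta-\theta\xi|$ near $(z,\zeta)$. By Danskin's theorem [17], a maximum over a compact set is continuously differentiable where the maximizer is unique and the gradient is jointly continuous near it. Hence, off $\mathcal B$,

$$\nabla W=\frac{\zeta}{|\eta-T\xi|}.$$

Finally, (21) gives

$$\xi\cdot v=-\int_0^T\xi\cdot a\,dt=-\int_0^T\frac{d}{dt}|\eta-t\xi|\,dt=|\eta|-|\eta-T\xi|.$$

Dividing this identity and $\zeta\cdot z=h_T(\zeta)$ by $|\eta-T\xi|$ yields (13).
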